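# Multi-source conformal prediction: optimal coverage via calibration across scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heterogeneous data sources can complement one another by covering different regions of the feature space. Hore, Chatterjee and Choudhury (2026) exploit this by selecting one source near each test point. They bound the coverage loss under shifts that are Lipschitz relative to the *envelope* of the sources, and they propose local weighting of sources as the next step. We determine, up to constants, the smallest coverage error that any informative prediction rule can achieve in this model, for test features in a cube and for arbitrary sample sizes and source strengths. The answer shows that sources also complement one another across *length scales*. Each source calibrates a band of scales, and the minimax error is $\exp(-\int dt/t)$, with the integral taken over the union of the bands. When the bands are disjoint, the errors multiply: $K$ sources that each allow error $\epsilon$ can jointly allow error $\epsilon^K$. Selecting or weighting sources within a common ball cannot improve on the best single band. A cascade of local rank transformations attains the optimum.

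**Keywords:** Multi-source predictive inference, envelope distribution, covariate shift, minimax lower bounds, localized conformal prediction

## 1 Introduction

Prediction sets are often calibrated on data from several institutions and then used on a population that matches none of them. The sources can differ both in how well they represent that population and in how much data they hold. A specialist clinic may have few records, most of them relevant. A national registry may have many more relevant records, although these form a tiny share of its total.

Hore, Chatterjee and Choudhury (2026), henceforth HCC, measure representation through the envelope distribution, which is the normalized pointwise maximum of the source densities. Their method, MS-RLCP, selects the source best represented near the test point and runs randomly localized conformal prediction (RLCP; Hore and Barber, 2025) on it. Suppose all densities are $L$-Lipschitz relative to the envelope. Their Theorem 3.3 then bounds the coverage loss at bandwidth $h$ by $O(Lh)$ plus sampling remainders. They close by suggesting that local weighting might make use of more of the data.

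This leads to the question studied here: *how accurate can coverage be made in the envelope model, if the sources may be combined in any way?*

### 1.1 Problem setup

There are $K\ge2$ independent datasets $\mathcal D_k=\{(X_{i,k},Y_{i,k}):i\le n_k\}$ with features in $\mathbb R^d$. The $k$th consists of $n_k\ge2$ i.i.d. draws from $P_k$. An independent test pair $(X,Y)$ is drawn from $P_{\rm test}$. All these distributions share one conditional law $P_{Y\mid X}$, which is arbitrary.

Let $f_k$ be the source feature densities with respect to a common measure. The envelope $\bar P$ has density $B^{-1}\max_kf_k$, where $B\in[1,K]$ is the normalizing constant. Write $g_k$ and $g_{\rm test}$ for the feature densities with respect to $\bar P$, so that $\max_kg_k=B$ almost everywhere. Let $Q=[0,1]^d$, and fix $L\ge1$, $M\ge5$ and *strengths* $a_1,\dots,a_K\in[0,1]$.

**Assumption 1.**

1. The densities $g_1,\dots,g_K,g_{\rm test}$ have $L$-Lipschitz versions, $g_{\rm test}\le M$, and the test feature lies in $Q$ almost surely.
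2. For each $k$, we have $g_k\ge a_k$ at $\bar P$-almost every point of $Q$.

The first part is the hypothesis of HCC with a bounded test region. The second records how well each source represents that region, and is vacuous when all $a_k=0$. Let $\mathcal M$ be the set of instances satisfying Assumption 1. The *coverage error* of a possibly randomized rule $\hat C$ is

$$
\mathrm{Err}(\hat C)=\sup_{\mathcal M}\big|\mathbb P(Y\in\hat C(X))-(1-\alpha)\big|.
$$

We measure error in both directions because undercoverage can be traded for overcoverage by changing the nominal level.

For the minimax statements, let $Y\in[0,1]$. A coin flip that returns $[0,1]$ with probability $1-\alpha$, and the empty set otherwise, has zero error. To exclude it, fix $u,\gamma>0$ with $u+\gamma<1-\alpha$.

**Definition 1.** An instance is *easy* if $\mathbb P(Y\le u\mid X=x)\ge1-\alpha/2$ for all $x$. A rule is *informative* if its expected length is at most $1-\alpha-\gamma$ at every easy instance in $\mathcal M$.

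Thus a rule need only beat the coin flip by a fixed margin, and only when $[0,u]$ already covers with room to spare. Our goal is to determine $\mathrm{Err}^*$, the infimum of $\mathrm{Err}(\hat C)$ over informative rules. Unless stated otherwise, $\asymp$ and $\gtrsim$ hide constants depending only on $(K,d,M,\alpha,u,\gamma)$.

### 1.2 Related work

**Multi-source conformal prediction.** Lu et al. (2023) and Yang and Jin (2026) obtain coverage under mixtures of the sources. The envelope model and the source selection method are due to HCC, whose coverage bound is the closest earlier result.

**Local coverage and its limits.** Distribution-free conditional coverage is impossible for informative sets (Lei and Wasserman, 2014; Barber et al., 2021). Hore and Barber (2025) and Gibbs et al. (2025) instead give approximate coverage under smooth shifts of one source. Conrad et al. (2026) and Min et al. (2026a) derive rates for RLCP when the conditional score law is smooth, which we do not assume. Areces et al. (2024), Isaev et al. (2026) and Pournaderi (2026) prove lower bounds for calibration from a single source.

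**Repeated calibration.** Iterating a probability integral transform to reduce coverage error is Beran's (1987, 1990) idea of prepivoting. Guan (2023) conformalizes local ranks. The closest method to ours is that of Min et al. (2026b), who estimate local ranks with auxiliary data and then calibrate on a sample exchangeable with the test point. Products of errors also arise in doubly robust calibration (Yang et al., 2024). These last two methods use data from the test population and estimate a density ratio. Ours does neither.

**Combining samples in regression.** Two samples can give a faster regression rate than either alone (Schmidt-Hieber and Zamolodtchikov, 2022; Zhou and Yang, 2025; Zamolodtchikov, 2026). In the first of these works, the optimal local rate is attained by selecting the better sample at each point. The gain found here persists when the source strengths are essentially constant over the test region.

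### 1.3 Our approach

A source cannot resolve features finer than the spacing of its observations. It also stops being a reliable proxy for the envelope over distances at which $g_k$ can change by a constant factor. We show that the bands of scales between these two limits determine the answer.

- **A sharp minimax rate.** The optimal error depends only on the logarithmic length of the union of the bands (Theorem 3.1). This holds in every dimension and at all sample sizes, with no logarithmic gap.
- **An optimal method.** A cascade of local ranks has a finite-sample coverage bound in product form, for any score and any choice of nested cells (Theorem 3.2).
- **A limit on weighting.** Selection and weighting within one ball can use only one band (Theorem 3.4).

The lower bound perturbs the feature densities and the response law together, as in Robins et al. (2009). We link the perturbations across scales by a chain of hidden signs. Their posterior is an Ising model on a tree, which we control with the recursion familiar from broadcasting on trees (Evans et al., 2000).

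## 2 Cascaded Conformal Prediction

We first explain the idea with two sources, then define the method, and finally record the identities on which its analysis rests.

### 2.1 A two-source illustration

This subsection is informal. Suppose a small source has strength $1$ and a large source has strength $a\ll1$. The large source can calibrate within fine cells of diameter $D_2$. Its density relative to the envelope may vary across such a cell by a fraction $LD_2/a$, so each cell is left with a bias of that order.

The small source cannot resolve the fine cells. It can, however, remove the *average* bias over a coarse cell of diameter $D_1$. What remains has mean nearly zero on every coarse cell, so a Lipschitz test density picks up only a fraction $LD_1$ of it. This suggests a total error of order

$$
LD_2+LD_1\cdot\frac{LD_2}{a}.
$$

### 2.2 The cascade

A *stream of strength $a$* is an i.i.d. sample with conditional law $P_{Y\mid X}$ whose feature density with respect to $\bar P$ is $L$-Lipschitz and at least $a$ almost everywhere on $Q$. Each source is a stream, and so is a sample from a mixture of sources.

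Take $r$ independent streams. Stream $j$ has law $P_{(j)}$, density $g_{(j)}$, size $n_{(j)}$ and strength $a_{(j)}$, where $a_{(1)}\ge\dots\ge a_{(r)}>0$. Let $\Pi_1,\dots,\Pi_r$ be successively finer finite partitions of $Q$. Cells of $\Pi_j$ have diameter at most $D_j$, and $\Pi_j(x)$ denotes the cell containing $x$. Fix an integer $m\ge1$ and a score $s(x,y)$, which may have been fitted on independent data.

**Step I: Form batches.** Divide stream $j$ into $(m+1)^{j-1}$ disjoint batches of size $b_j=\lfloor n_{(j)}/(m+1)^{j-1}\rfloor$. Index them by words $w\in\{0,\dots,m\}^{j-1}$. Attach to each an independent variable $\xi_w$, uniform on $[0,1]$.

**Step II: Rank from fine to coarse.** For words of length $r$, set $U^w=s$. For a word $w$ of length $j-1$, define $U^w(x,y)$ as follows. Let $Z_1,\dots,Z_N$ be the first $m$ observations of batch $w$ with features in $\Pi_j(x)$, or all of them if there are fewer. Put $V_0=U^{w0}(x,y)$ and $V_i=U^{wi}(Z_i)$, and let

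$$
U^w(x,y)=\frac{\xi_w+\sum_{i=1}^N\big(\mathbf 1\{V_i<V_0\}+\xi_w\mathbf 1\{V_i=V_0\}\big)}{N+1}.\tag{2.1}
$$

**Step III: Predict.** Write $U_j$ for the map indexed by the word of $j-1$ zeros. Return

$$
\hat C(x)=\{y:U_1(x,y)\le1-\alpha\}.
$$

Since (2.1) is nondecreasing in $V_0$, the output is obtained by thresholding $s(x,\cdot)$. For $r=1$, the method is smoothed conformal prediction within a cell.

### 2.3 Role of the separate batches

Separate batches let a coarse stage adjust the coverage level without disturbing what the finer stages have equalized. Let $\phi(x)=\mathbb P(Y\in\hat C(X)\mid X=x)$, and let $\mathbb E_{(j)}$ denote expectation under $P_{(j)}$. Cells of envelope mass zero are ignored throughout.

**Lemma 2.1.** *Let $c\in\Pi_j$.*

1. *If $Z\sim P_{(j)}(\cdot\mid c)$ is independent of the data, then $U_j(Z)$ is uniform on $[0,1]$.*
2. *If $j=1$, then $\mathbb E_{(1)}[\phi\mid c]=1-\alpha$. If $j\ge2$, then $\mathbb E_{(j)}[\phi\mid c]$ depends on $c$ only through its parent in $\Pi_{j-1}$.*

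## 3 Theoretical Guarantees

We begin with the quantity that governs the problem. For $J\subset(0,\infty)$, write $|J|_{\log}=\int_Jdt/t$.

**Definition 2.** Set $n_0=\min_{k\ge1}n_k$ and $a_0=1$. For $k=0,\dots,K$, let

$$
h_k=(n_ka_k)^{-1/d},\qquad \ell_k=a_k/L,\qquad I_k=[h_k,\ell_k].
$$

The *band* $I_k$ is empty if $a_k=0$ or $h_k>\ell_k$. Define

$$
R_k=e^{-|I_k|_{\log}}=\min\{1,h_k/\ell_k\},\qquad R=\exp\Big(-\Big|\bigcup_{k=0}^KI_k\Big|_{\log}\Big).
$$

The band $I_0$ comes from the envelope itself: almost everywhere, some source has $g_k\ge1$.

### 3.1 The minimax coverage error

**Theorem 3.1.** *For all sample sizes $n_k\ge2$, all strengths $a_k\in[0,1]$ and all $L\ge1$,*

$$
\mathrm{Err}^*\asymp R.
$$

The upper bound is proved in Appendix A and the lower bound in Appendix B. Three cases explain the formula.

**(a) No information on strengths.** If all $a_k=0$, then $\mathrm{Err}^*\asymp\min\{1,Ln_0^{-1/d}\}$. Under the assumptions of HCC alone, no informative rule can improve on the order $Lh$ with $h$ equal to the sample spacing.

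**(b) Bands without gaps.** If the union of the bands is an interval $[h,1/L]$, the error is of order $Lh$. The source with the finest spacing then helps as much as a source of strength one with that spacing would.

**(c) Disjoint bands.** The errors $R_k$ of disjoint bands multiply. A gap $(t,t')$ between consecutive bands costs a factor $t'/t$ relative to case (b), and no informative rule can recover it.

**Remark 3.1.** An informative rule that uses only source $k$ has error $\gtrsim R_k$, however it learns its score. To see this, apply Theorem 3.1 with all other sample sizes equal to $2$. The other bands then lie in $[1/2,1]$.

### 3.2 Finite-sample bounds for the cascade

The next two results hold for any response space and any score.

**Theorem 3.2.** *Under Assumption 1, for every $m$ and all stream sizes, the cascade satisfies*

$$
\big|\mathbb P(Y\in\hat C(X))-(1-\alpha)\big|\le\frac{LD_r}{4}\Big(1+\frac1{a_{(1)}}\Big)\prod_{j=2}^r\Big(1+\frac{LD_{j-1}}{2a_{(j)}}\Big).
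$$

There is no sampling remainder, because an empty cell produces a uniform rank. Sample size instead governs how informative the set is. Let $F_x$ be the distribution function of the score under $P_{(r)}(\cdot\mid\Pi_r(x))$.

**Theorem 3.3.** *Under Assumption 1, for each fixed $y$, the expected distance from $U_1(X,y)$ to the interval $[F_X(s(X,y)-),\,F_X(s(X,y))]$ is at most*

$$
\varepsilon_*=\sum_{j=1}^r\left(\frac1{m+1}+\frac{M(m+1)^{j-1}|\Pi_j|}{n_{(j)}a_{(j)}}\right)^{1/2}+\sum_{j=2}^r\frac{LD_j}{2a_{(j)}}.
$$

When $\varepsilon_*$ is small, the cascade therefore approximates the oracle that knows the score distribution in each finest cell.

### 3.3 Limits of selection and weighting

**Definition 3.** A rule is *single-scale* with bandwidth $h$ if it draws $\tilde X$ uniformly from the ball $B_h(X)$ and its output depends only on $X$, $\tilde X$, independent randomness, and the list

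$$
\{(k,i,Y_{i,k}):X_{i,k}\in B_h(\tilde X)\}.
$$

With the box kernel and the score $s(x,y)=y$, this class contains MS-RLCP and pooled RLCP. It also contains every variant with source weights computed from local counts, and every aggregation of the source-specific RLCP $p$-values.

**Theorem 3.4.** *For every $h>0$, every informative single-scale rule satisfies*

$$
\mathrm{Err}(\hat C)\gtrsim\min_{0\le k\le K}R_k.
$$

The guarantee of HCC holds for all scores. Theorem 3.4 shows that local weighting within the ball cannot push such a guarantee beyond the best single band.

## 4 Examples

We take $L=1$ throughout this section.

**A small source and a large weak source.** Let $K=2$, $n_1\le n_2$, $a_1=0$ and $a_2=a>0$. Then $h_0=n_1^{-1/d}$ and $h_2=(n_2a)^{-1/d}$, and Theorems 3.1 and 3.4 give the following orders.

| Regime | Optimal error | Lower bound for single-scale rules |
|---|---|---|
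| $h_2\ge\min\{a,h_0\}$ | $h_0$ | $h_0$ |
| $h_2<a<h_0$ | $h_0\cdot h_2/a$ | $\min\{h_0,\,h_2/a\}$ |
| $h_2<h_0\le a$ | $h_2$ | $\min\{h_0,\,h_2/a\}$ |

**The largest possible gain.** For an integer $q\ge2$, let $a_k=q^{1-k}$ and $n_k=q^{kd+k-1}$. Then $I_k=[q^{-k},q^{1-k}]$ for $k\ge1$, and $I_0=I_1$. Every informative rule that uses one source or one scale has error $\gtrsim q^{-1}$, whereas

$$
\mathrm{Err}^*\asymp q^{-K}.
$$

The exponent $K$ cannot be increased. The band of the smallest source always lies in $I_0$, so $R\ge(\min_kR_k)^K$.

**Many sources of equal size.** The same effects occur with equal sample sizes, since many weak sources can play the role of one large source.

**Corollary 4.1.** *Let all $n_k=n$, with $a_1=1$ and $a_2=\dots=a_K=a>0$. For sufficiently large $n$ and $2\le K\le e^{n/20}$,*

$$
\mathrm{Err}^*\asymp\min\Big\{n^{-1/d},\ (Kna)^{-1/d}\max\{1,n^{-1/d}/a\}\Big\},
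$$

*where the constants and the threshold on $n$ do not depend on $K$ or $a$.*

When $Ka\ge1$, the rate $(Kna)^{-1/d}$ of the pooled sample is therefore attained for $a\ge n^{-1/d}$. When $Ka\to\infty$ and $an^{1/d}\to0$, it is unattainable.

## 5 Discussion

In the envelope model, optimal coverage is determined by which length scales the sources cover between them. Selection and weighting within one ball use a single band, while composing local ranks uses all of them.

The results have several limitations. They concern marginal coverage, and the constants in Theorem 3.1 deteriorate quickly with $K$. The lower bounds use irregular feature distributions and response laws, as the model permits, so faster rates may be possible under further smoothness. Theorem 3.4 is proved for the box kernel only. The optimal cascade is tuned using $L$ and the strengths. Unlike MS-RLCP, it also uses a common score and passes values between sources. Learning the bands from data and avoiding the batch splitting are natural next steps.

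# Appendix

## A Proofs of the upper bounds

### A.1 Proof of Lemma 2.1

Let $w$ be the word of $j-1$ zeros. Given $N$, the points $Z,Z_1,\dots,Z_N$ are i.i.d. from $P_{(j)}(\cdot\mid c)$. The maps $U^{w0},\dots,U^{wm}$ are built in the same way from disjoint batches. They are therefore i.i.d., and independent of batch $w$ and of $\xi_w$. Hence $V_0,\dots,V_N$ are i.i.d.

Given their multiset, $V_0$ falls in a specified tie class of size $e$ with probability $e/(N+1)$. If $f$ values lie below that class, then (2.1) is uniform on $[f,f+e]/(N+1)$. These intervals tile $[0,1]$, which proves the first part and the case $j=1$ of the second.

For $j\ge2$, write $U_1(x,y)=G_{c'}(U_j(x,y))$, where $G_{c'}$ composes the rank maps of stages $j-1,\dots,1$. It depends on $x$ only through $c'=\Pi_{j-1}(x)$. It uses no word beginning with $w$, so it is independent of the map $U_j$. By the first part,

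$$
\mathbb E_{(j)}[\phi\mid c]=\int_0^1\mathbb P\big(G_{c'}(t)\le1-\alpha\big)\,dt,
$$

which depends only on $c'$. ∎

### A.2 Proof of Theorem 3.2

Conditional means $\bar{\mathbb E}$ and covariances below are taken under $\bar P$ on $Q$. Put $\psi=\phi-(1-\alpha)$, $\psi_j=\bar{\mathbb E}[\psi\mid\Pi_j]$ and $\psi_{r+1}=\psi$. Let $\omega_j$ be the largest oscillation (supremum minus infimum) of $\psi_{j+1}$ on a cell of $\Pi_j$. Define

$$
W_j=\sum_{i=j}^rD_i\omega_i .
$$

Since $0\le\phi\le1$, we have $W_r\le D_r$.

**Controlling covariances.** Let $g$ be $L$-Lipschitz, and put $g^{[i]}=\bar{\mathbb E}[g\mid\Pi_i]$ and $g^{[r+1]}=g$. For $c\in\Pi_j$, the law of total covariance gives

$$
\mathrm{Cov}(g,\psi\mid c)=\sum_{i=j}^r\bar{\mathbb E}\big[\mathrm{Cov}(g^{[i+1]},\psi_{i+1}\mid\Pi_i)\,\big|\,c\big].
$$

On a cell of $\Pi_i$, the oscillation of $g^{[i+1]}$ is at most $LD_i$. A standard deviation is at most half the oscillation, so the Cauchy–Schwarz inequality yields

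$$
|\mathrm{Cov}(g,\psi\mid c)|\le LW_j/4.\tag{A.1}
$$

Taking $g=g_{(j)}$, we obtain

$$
\big|\mathbb E_{(j)}[\psi\mid c]-\psi_j(c)\big|=\frac{|\mathrm{Cov}(g_{(j)},\psi\mid c)|}{\bar{\mathbb E}[g_{(j)}\mid c]}\le\frac{LW_j}{4a_{(j)}}.\tag{A.2}
$$

**Passing to coarser cells.** For $j\ge2$, Lemma 2.1 says that $\mathbb E_{(j)}[\psi\mid c]$ is the same for all cells with a common parent. Thus (A.2) gives $\omega_{j-1}\le LW_j/(2a_{(j)})$, and

$$
W_{j-1}=W_j+D_{j-1}\omega_{j-1}\le W_j\Big(1+\frac{LD_{j-1}}{2a_{(j)}}\Big).\tag{A.3}
$$

For $j=1$, the same lemma and (A.2) give $|\psi_1|\le LW_1/(4a_{(1)})$. Finally,

$$
\mathbb E_{\rm test}\psi=\sum_{c\in\Pi_1}\Big\{P_{\rm test}(X\in c)\,\psi_1(c)+\bar P(c)\,\mathrm{Cov}(g_{\rm test},\psi\mid c)\Big\}.
$$

By (A.1), this is at most $(LW_1/4)(1+1/a_{(1)})$ in absolute value. Iterating (A.3) finishes the proof. ∎

### A.3 Proof of Theorem 3.3

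Consider (2.1) at stage $j$, where $V_0=U_{j+1}(X,y)$. Let $c=\Pi_j(X)$, and let $G$ be the distribution function of $U_{j+1}(Z)$ for an independent $Z\sim P_{(j)}(\cdot\mid c)$. Given $(X,V_0,\xi_w,N)$, the summands in (2.1) are i.i.d. in $[0,1]$, with mean

$$
p_j=(1-\xi_w)G(V_0-)+\xi_wG(V_0).
$$

The conditional mean of $(U_j(X,y)-p_j)^2$ is therefore at most $(1+N/4)/(N+1)^2\le1/(N+1)$.

Given $X$, the count $N$ is the minimum of $m$ and a $\mathrm{Binomial}(b_j,P_{(j)}(c))$ variable. Hence

$$
\mathbb E\Big[\frac1{N+1}\,\Big|\,X\Big]\le\frac1{m+1}+\frac1{(b_j+1)P_{(j)}(c)}.
$$

For every cell, $P_{\rm test}(c)/P_{(j)}(c)\le M/a_{(j)}$. Also $b_j+1\ge n_{(j)}/(m+1)^{j-1}$. Averaging over $X$ shows that $\mathbb E|U_j(X,y)-p_j|$ is at most the $j$th square root in $\varepsilon_*$.

Now let $j<r$ and $c'\in\Pi_{j+1}$. For $i\in\{j,j+1\}$,

$$
\mathrm{TV}\big(P_{(i),X}(\cdot\mid c'),\bar P(\cdot\mid c')\big)=\frac{\bar{\mathbb E}\big[\,|g_{(i)}-\bar{\mathbb E}[g_{(i)}\mid c']|\,\big|\,c'\big]}{2\,\bar{\mathbb E}[g_{(i)}\mid c']}\le\frac{LD_{j+1}}{4a_{(j+1)}}.
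$$

By Lemma 2.1, the law $G$ is thus within total variation $LD_{j+1}/(2a_{(j+1)})$ of the uniform law. The same quantity therefore bounds $|p_j-U_{j+1}(X,y)|$.

For $j=r$, we have $G=F_X$ and $V_0=s(X,y)$, so $p_r$ lies in the interval in the statement. The triangle inequality completes the proof. ∎

### A.4 Proof of the upper bound in Theorem 3.1

**Lemma A.1.** *Suppose $q$ independent streams are available, with strengths at most one and with bands $I_k'=[h_k',\ell_k']$ computed as in Definition 2. For every $\varepsilon>0$, there is a rule with expected length at most $u+\varepsilon$ on easy instances and coverage error at most $C\exp(-|\bigcup_kI_k'|_{\log})$. The constant $C$ depends only on $(q,d,M,\alpha,\varepsilon)$.*

We first deduce the upper bound. Use $\lfloor n_k/2\rfloor$ observations of source $k$ as stream $k$, and reserve the rest. Form stream $0$, of size $\lfloor n_0/2\rfloor$, by letting its $i$th member be the $i$th reserved observation of an independently and uniformly chosen source. Its density $K^{-1}\sum_kg_k$ is $L$-Lipschitz and at least $B/K\ge1/K$.

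These $K+1$ streams are independent, with $h_k'\le3Kh_k$ and $\ell_k'\ge\ell_k/K$. Hence $|I_k\setminus I_k'|_{\log}\le\log(3K^2)$ for each $k$. Lemma A.1 with $\varepsilon=1-\alpha-\gamma-u$ gives the result. ∎

*Proof of Lemma A.1.* Let $A>1$ be a constant, chosen below. Discard the streams with $A^2h_k'>\ell_k'$, and set $J_k=[Ah_k',\ell_k']$ for the others. Each band loses at most $2\log A$ of logarithmic length. If no stream remains, then $\exp(-|\bigcup_kI_k'|_{\log})\ge A^{-2q}$, and the rule $\hat C=[0,u]$ suffices.

Otherwise, repeatedly discard any $J_k$ contained in another. The remaining intervals can be ordered as $J_{(j)}=[Ah_{(j)},\ell_{(j)}]$, $j=1,\dots,r$, with both endpoints decreasing in $j$. Their union is $[Ah_{(r)},\ell_{(1)}]$ with the gaps $(\ell_{(j)},Ah_{(j-1)})$ removed. Therefore

$$
\exp\Big(-\Big|\bigcup_jJ_{(j)}\Big|_{\log}\Big)=\frac{Ah_{(r)}}{\ell_{(1)}}\prod_{j=2}^r\max\Big\{1,\frac{Ah_{(j-1)}}{\ell_{(j)}}\Big\}.\tag{A.4}
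$$

Run the cascade on these streams with $s(x,y)=y$. Let $\Pi_j$ consist of dyadic cubes with diameter $D_j\in(Ah_{(j)}/2,Ah_{(j)}]$, which is possible because $Ah_{(j)}\le1$. By Theorem 3.2, the error is at most $2^q$ times (A.4). We may thus take $C=2^qA^{2q}$.

It remains to bound the length. We have $|\Pi_j|\le(2\sqrt d/A)^dn_{(j)}a_{(j)}$ and $LD_j/a_{(j)}\le1/A$, so

$$
\varepsilon_*\le q\Big(\frac1{m+1}+M(m+1)^{q-1}(2\sqrt d/A)^d\Big)^{1/2}+\frac q{2A}.
$$

Choose first $m$ and then $A$ to make this at most $\alpha\varepsilon/2$. On an easy instance, $F_X(y-)\ge1-\alpha/2$ for every $y>u$. For such $y$, Theorem 3.3 and Markov's inequality give $\mathbb P(y\in\hat C(X))\le2\varepsilon_*/\alpha\le\varepsilon$. Integrating over $y$ bounds the expected length by $u+\varepsilon$. ∎

## B Proofs of the lower bounds

Relabel the sources so that $n_1=n_0$, and raise $a_1$ to $1$. Raise any $a_k=0$ to $1/n_k$, which leaves its band empty. These changes shrink the model and alter neither $R$ nor $\min_kR_k$. We may therefore assume that $I_1=I_0$, that $\ell_1=1/L$, and that all strengths are positive.

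Both proofs use the next two lemmas, which are proved in Section B.3. The first builds feature distributions in the model.

**Lemma B.1.** *Let $\nu_1,\dots,\nu_K,\nu_{\rm test}$ be positive probability mass functions on a finite set $\mathcal S\subset Q$. Put $\chi_k=\log(\nu_k/\nu_1)$ and $\chi_{\rm test}=\log(\nu_{\rm test}/\nu_1)$. Suppose these functions are at most $1/10$ in absolute value, $\chi_k$ is $1/(2\ell_k)$-Lipschitz, and $\chi_{\rm test}$ is $L/5$-Lipschitz. Let $z,z'$ be at distance at least $5$ from $Q$ and from each other. Then Assumption 1 holds for*

$$
P_{1,X}=\tfrac12\nu_1+\tfrac12\delta_z,\qquad P_{k,X}=\tfrac25a_k\nu_k+\big(1-\tfrac25a_k\big)\delta_{z'}\ \ (k\ge2),\qquad P_{{\rm test},X}=\nu_{\rm test}.
$$

Let $\Lambda$ and $\Lambda_u$ be the uniform laws on $[0,1]$ and $[0,u]$, and let $\kappa=\min\{\alpha,\gamma\}/4$. Given $\tau:\mathcal S\to\{\pm1\}$, define

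$$
P_{Y\mid X=x}=\Lambda_u+\kappa\,(1+\tau(x))\,(\Lambda-\Lambda_u)\qquad(x\in\mathcal S),\tag{B.1}
$$

and use $\Lambda_u$ outside $\mathcal S$. Every such instance is easy.

**Lemma B.2.** *Draw a uniform sign $\theta$ together with a random instance in $\mathcal M$ whose response law has the form (B.1). Let $O$ be everything an informative rule sees, including $X$ and its own randomness. Suppose that, for some $\rho\in(0,1]$ and $\zeta\le\kappa\gamma/24$,*

$$
\mathbb E\big|\mathbb E[\theta\mid O]\big|\le\zeta\rho,\qquad \mathbb E\big|\mathbb E[\theta\tau(X)\mid O]-\rho\big|\le2\zeta\rho.\tag{B.2}
$$

*Then the rule has coverage error at least $\kappa\gamma\rho/8$.*

We also use an elementary fact. If all $|x_i|<1$, then as functions of $\sigma\in\{\pm1\}$,

$$
\prod_i(1+x_i\sigma)\propto1+x\sigma\quad\text{for some }|x|<1\text{ with }|x|\le\sum_i|x_i|.\tag{B.3}
$$

Indeed, $x=\tanh(\sum_i\operatorname{artanh}x_i)$, and $\tanh$ is increasing and subadditive on $[0,\infty)$.

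Below, $\eta\le1/(4K)$ is a small constant depending only on $(K,d,\alpha,\gamma)$.

### B.1 Proof of the lower bound in Theorem 3.1

**Grouping the sources.** Enlarge the bands to $J_k=[\eta\min\{h_k,\ell_k\},\ell_k]$ for $k=1,\dots,K$. List the connected components of their union from right to left as $[t_j,\lambda_j]$, $j=1,\dots,r$. Put source $k$ in *group $j$* if $J_k\subset[t_j,\lambda_j]$, and put the test point in group $0$. Source $1$ belongs to group $1$, and $\lambda_1=1/L$.

With $t_0=1$, every source $k$ in group $j$ satisfies

$$
t_j\le\eta h_k,\qquad \ell_k\le\lambda_j,\qquad t_j\le\eta\lambda_j\le\eta t_{j-1}.\tag{B.4}
$$

Let $\rho_j=t_j/(16\lambda_j)$ and $\rho=\prod_j\rho_j$. Since $|J_k\setminus I_k|_{\log}=\log(1/\eta)$, we have

$$
\rho\ge(\eta/16)^KR.\tag{B.5}
$$

**Constructing the instances.** Call $Q$ the block of level $0$. Inside each block of level $j-1$, place a grid of $q_j^d$ cubes of side $t_j$, separated by gaps of width $t_j$, where

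$$
q_j=2\lfloor t_{j-1}/(4t_j)\rfloor\ge t_{j-1}/(4t_j).
$$

These cubes are the blocks of level $j$, and there are at least $(4^jt_j)^{-d}$ of them. Let $\mathcal S$ be the set of centers of the level-$r$ blocks.

Divide the children of each block into *pairs*, and identify each pair with the union of its two blocks. Give every pair $v$ an independent uniform sign $\sigma_v$. On a level-$j$ pair $v$, set $\tau_j=\sigma_v$ on the first block and $\tau_j=-\sigma_v$ on the second. Let $\tau_0\equiv\theta$ be a further independent uniform sign. Define

$$
\mu_i(x)=\frac1{|\mathcal S|}\prod_{j=i+1}^r\big(1+\rho_j\tau_{j-1}(x)\tau_j(x)\big),\qquad i=0,\dots,r.
$$

Summing from the finest level upward shows that $\mu_i$ is a probability mass function which gives equal mass to all level-$i$ blocks. Take $\nu_{\rm test}=\mu_0$, take $\nu_k=\mu_i$ for sources in group $i$, and use $\tau=\tau_r$ in (B.1).

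**Checking the model.** For a source $k$ in group $i$,

$$
\chi_k=-\sum_{j=2}^i\log(1+\rho_j\tau_{j-1}\tau_j),\qquad \chi_{\rm test}=\log(1+\rho_1\theta\tau_1).
$$

Both are at most $2\sum_j\rho_j\le K\eta/8\le1/10$ in absolute value.

Suppose $x,x'\in\mathcal S$ first lie in different blocks at level $p$. Then $\|x-x'\|\ge t_p$, and the terms with $j<p$ agree. Every other term changes by at most $3\rho_j$. By (B.4),

$$
|\chi_k(x)-\chi_k(x')|\le\sum_{j=p}^i\frac{3t_j}{16\lambda_j}\le\frac{t_p}{4\ell_k}.
$$

The function $\chi_{\rm test}$ changes only if $p=1$, and then by at most $3Lt_1/16$. Lemma B.1 therefore applies for every choice of signs. It remains to verify (B.2).

**The posterior.** The conditional law of the signs given $O$ is proportional to

$$
\Psi\cdot\prod_x\ \prod_{j>\mathrm{group}(x)}\big(1+\rho_j\tau_{j-1}(x)\tau_j(x)\big).\tag{B.6}
$$

Here $x$ ranges, with multiplicity, over the test point and the observations in $\mathcal S$. The factor $\Psi$ is the likelihood of the observed responses, and it involves only level-$r$ signs.

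Let $\mathcal A_0$ contain just the test point. Form $\mathcal A_j$ by adding to $\mathcal A_{j-1}$ every group-$j$ observation that shares a level-$j$ pair with a member of $\mathcal A_{j-1}$. Put $T=|\mathcal A_r|$, which is determined by $O$.

**The case $T=1$.** An observation in group $i$ involves only the signs of pairs that contain it and have level at least $i$. When $T=1$, none of these pairs contains $X$. The posterior of $(\theta,\tau_1(X),\dots,\tau_r(X))$ is therefore proportional to $\prod_j(1+\rho_j\tau_{j-1}\tau_j)$.

Under this law, $\theta$ is uniform and the products $\tau_{j-1}\tau_j$ are independent with means $\rho_j$. Hence

$$
\mathbb E[\theta\mid O]=0,\qquad\mathbb E[\theta\tau_r(X)\mid O]=\rho\qquad\text{on }\{T=1\}.\tag{B.7}
$$

**The general case.** The event $\{T>1\}$ may be much more likely than $\rho$, so we cannot simply discard it. We show that the posterior means remain of order $\rho$ there.

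Condition also on all level-$r$ signs, which makes $\Psi$ constant. Arrange the pairs in a tree by inclusion, with a root carrying the sign $\theta$. For a level-$j$ pair $v$, let $N_v$ be the number of points from groups $0,\dots,j-1$ that lie in $v$.

In (B.6), exactly $N_v$ factors link $v$ to its parent $v'$, each of the form $1\pm\rho_j\sigma_{v'}\sigma_v$. By (B.3), their product is proportional to $1+\beta_v\sigma_{v'}\sigma_v$, with $|\beta_v|\le N_v\rho_j$.

Let $e_v$ be the mean of $\sigma_v$ when only the links below $v$ are retained. At level $r$ we have $e_v=\sigma_v$. Summing out the subtree of a child $v$ of $v'$ leaves a factor proportional to $1+\beta_ve_v\sigma_{v'}$. A second application of (B.3) gives

$$
|e_{v'}|\le\rho_j\sum_{v\text{ child of }v'}N_v|e_v|,\qquad\text{and so}\qquad |e_{\rm root}|\le\rho\sum_{v_1\supset\dots\supset v_r}\ \prod_{j=1}^rN_{v_j}.
$$

Consider a chain whose product is nonzero. We claim that every point counted by $N_{v_j}$ belongs to $\mathcal A_{j-1}$. This is clear for $j=1$. If it holds for $j$, then $v_j$ contains a member of $\mathcal A_{j-1}$. All points of groups $0,\dots,j$ in $v_j$ thus belong to $\mathcal A_j$, which proves the claim for $j+1$.

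The sum over chains is consequently at most $\prod_j|\mathcal A_{j-1}|\le T^r$. Now $e_{\rm root}$ is the conditional mean of $\theta$, and $\tau_r(X)$ is fixed by the conditioning. Averaging over the level-$r$ signs yields

$$
|\mathbb E[\theta\mid O]|\le\rho T^r,\qquad|\mathbb E[\theta\tau_r(X)\mid O]|\le\rho T^r.
$$

Together with (B.7), this proves (B.2) with $\zeta=\mathbb E[T^r\mathbf 1\{T>1\}]$.

**Controlling $\zeta$.** Source $k$ puts mass at most $a_k/2$ on $\mathcal S$, and $n_ka_kh_k^d=1$. Given the signs, the expected number of group-$j$ observations in any level-$j$ pair is therefore at most

$$
\sum_{k\text{ in group }j}n_ka_k(4^jt_j)^d\le K(4^K\eta)^d=:\epsilon,
$$

by (B.4). Condition on the signs and on groups $0,\dots,j-1$, and write $b=|\mathcal A_{j-1}|\ge1$. The increment $\Delta=|\mathcal A_j|-b$ is a sum of independent Bernoulli variables with total mean at most $\epsilon b$. Its conditional law thus satisfies

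$$
\mathbb E(1+\Delta/b)^r\le\mathbb Ee^{r\Delta/b}\le\exp\{\epsilon b(e^{r/b}-1)\}\le\exp(\epsilon e^r).
$$

Iterating over $j$ gives $\mathbb ET^r\le\exp(Ke^K\epsilon)$. Since $T^r\mathbf 1\{T>1\}\le2(T^r-1)$, a sufficiently small $\eta$ makes $\zeta\le\kappa\gamma/24$. Lemma B.2 and (B.5) now give

$$
\mathrm{Err}^*\ge\frac{\kappa\gamma}8\Big(\frac\eta{16}\Big)^KR.\qquad∎
$$

### B.2 Proof of Theorem 3.4

Let $\bar h=\min\{h,1\}$, and call source $k$ *dense* if $\eta h_k<\bar h$. Let $\lambda$ be the largest $\ell_k$ among dense sources. If there is no dense source, let $\lambda=\min\{\bar h,1/L\}$. Put

$$
t=\eta\min\{\bar h,\lambda\},\qquad\rho=\frac t{16\lambda}\ge\frac{\eta^2}{16}\min_kR_k .
$$

**Constructing the instances.** Let $\mathcal S$ consist of the pairs $\{x,\,x+(t,0,\dots,0)\}$ with $x\in(4\bar h\mathbb Z)^d\cap[0,1/2]^d$. There are at least $(8\bar h)^{-d}$ pairs, and $B_h(\tilde X)$ meets only the pair containing $X$. Place $z,z'$ farther than $2h$ from $Q$.

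Independently for each pair, let $\tau$ take the values $+1,-1$ in a uniformly random order. Let $\theta$ be an independent uniform sign. Let $\mu_1$ be uniform on $\mathcal S$, and let $\mu_0=(1+\rho\theta\tau)\mu_1$. Assign $\mu_0$ to the test distribution and to the sources with $\ell_k>\lambda$, none of which is dense. Assign $\mu_1$ to the other sources, and use the response law (B.1).

Points of $\mathcal S$ are at least $t$ apart. Each log-ratio in Lemma B.1 has absolute value at most $2\rho\le1/10$ and varies by at most $3t/(16\lambda)$. If $\lambda=1/L$, only $\chi_{\rm test}$ is nonzero. Otherwise source $1$ receives $\mu_0$, and only the $\chi_k$ with $\ell_k\le\lambda$ are nonzero. The lemma applies in both cases.

**The posterior.** Let $N$ count the observations in the pair of $X$ that come from sources assigned $\mu_0$. These sources are not dense, so $\mathbb EN\le K(8\eta)^d$.

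Let $\mathcal G$ be the event that $N=0$ and that $B_h(\tilde X)$ contains both points of the pair. The rule's input $O$ determines whether $\mathcal G$ occurs. The ball misses one of the two points with probability at most $1-(1-t/h)^d\le d\eta$.

Under both $\mu_0$ and $\mu_1$, the mass of a pair does not depend on the signs. Under $\mu_1$, neither does the response law averaged over a pair. On $\mathcal G$, the likelihood of $O$ is therefore proportional to $1+\rho\theta\tau(X)$. It follows that $\mathbb E[\theta\mid O]=0$ and $\mathbb E[\theta\tau(X)\mid O]=\rho$ there.

Outside $\mathcal G$, condition also on $\tau$ and on the identities and locations of the observations in the pair of $X$. The likelihood of $\theta$ is then proportional to a product of $N+1$ factors $1\pm\rho\theta$. By (B.3), both posterior means are at most $(N+1)\rho$ in absolute value. Thus (B.2) holds with

$$
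\zeta=\mathbb E[(N+1)\mathbf 1_{\mathcal G^c}]\le2K(8\eta)^d+d\eta .
$$

Take $\eta$ small enough and apply Lemma B.2. ∎

### B.3 Proofs of the supporting lemmas

*Proof of Lemma B.1.* Since $\frac25e^{1/10}<\frac12$, source $1$ has the largest mass at every point of $\mathcal S$. Hence

$$
B=1+\max_{k\ge2}\big(1-\tfrac25a_k\big)\in[8/5,2].
$$

On $\mathcal S$, we have

$$
g_1=B,\qquad g_k=\tfrac45Ba_ke^{\chi_k}\in[a_k,2a_k]\ \ (k\ge2),\qquad g_{\rm test}=2Be^{\chi_{\rm test}}\le5 .
$$

By the mean value theorem, these functions are $L$-Lipschitz on $\mathcal S$. On $\mathcal S\cup\{z,z'\}$, all their values lie in $[0,5]$. Since $L\ge1$ and the added points are at distance at least $5$ from all others, the functions are $L$-Lipschitz on this larger set. Extend each to $\mathbb R^d$ by McShane's extension theorem and truncate to $[0,5]$. ∎

*Proof of Lemma B.2.* We may assume that the coverage error is at most $\gamma/4$, since otherwise the conclusion already holds. Write $\hat C=\hat C(X)$ and $\Gamma=\Lambda_u(\hat C)-\Lambda(\hat C)\in[-1,1]$. Given $O$, $\theta$ and the instance, the probability of coverage is

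$$
\big(\Lambda_u(\hat C)-\kappa\Gamma\big)-\kappa\tau(X)\Gamma .\tag{B.8}
$$

It follows that $\mathbb E\Lambda_u(\hat C)\ge1-\alpha-\gamma/4-2\kappa$. Informativeness gives $\mathbb E\Lambda(\hat C)\le1-\alpha-\gamma$, so $\mathbb E\Gamma\ge\gamma/4$.

The bracketed term in (B.8) lies in $[0,1]$, and both it and $\Gamma$ are functions of $O$. Using $\mathbb E\theta=0$ and (B.2), we conclude that

$$
\mathrm{Err}(\hat C)\ge\big|\mathbb E[\theta\,\mathbf 1\{Y\in\hat C\}]\big|\ge\kappa\rho\,\mathbb E\Gamma-2\kappa\zeta\rho-\zeta\rho\ge\frac{\kappa\gamma\rho}8.\qquad∎
$$

## C Proof of Corollary 4.1

Let $R'$ be the rate for two sources with sizes $(n,(K-1)n)$ and strengths $(1,a)$. By the table in Section 4, it agrees with the claimed expression up to a factor of two. Also $R'\ge1/(Kn)$.

Duplicating a source does not change the envelope. Every instance of this two-source problem therefore gives a $K$-source instance, obtained by dividing the second sample into $K-1$ equal parts. Theorem 3.1 for two sources gives the lower bound.

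For the upper bound, use source $1$ as one stream. Form a second stream of size $\lfloor(K-1)n/2\rfloor$ by repeatedly choosing one of the other sources uniformly and taking its next unused observation. Return the empty set if any source runs out.

Each source receives a binomial number of requests with mean at most $n/2$. By Chernoff's inequality, some source runs out with probability at most $Ke^{-n/6}$. Outside this event, the second stream can be coupled to equal an i.i.d. stream of strength $a$.

Apply Lemma A.1 with $q=2$ and $\varepsilon=(1-\alpha-\gamma-u)/2$. The coupling changes both the coverage and the expected length by at most $Ke^{-n/6}$. For $K\le e^{n/20}$ and sufficiently large $n$, this is at most $\min\{\varepsilon,1/(Kn)\}$. The resulting rule is therefore informative, and its error is at most a constant multiple of $R'$. ∎
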